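# Simplifying the Analysis of Prior-guided Hard-label Attacks with a Gaussian Test Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

A hard-label attack sees only the predicted class of each input. Ray-search attacks cope with this by estimating gradients from the signs of directional derivatives, taken along random orthonormal directions and possibly along priors from surrogate models. Ma, Xu, Cheng and Xuan (2025) analyzed the first two moments of the cosine similarity between three such estimators and the true gradient. The main difficulty in their proof is the dependence among the random directions, which they treat with conditional distributions, areas of spherical caps and beta integrals. In this paper, we prove their three theorems at full strength without these tools. By symmetry, the required constants can be found by testing on a Gaussian gradient, whose coordinates along any orthonormal directions are independent. One identity then gives both moments for any number of priors, and the bounds for Prior-OPT follow from Jensen's inequality.

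## 1 Introduction

The robustness of a classifier is commonly tested by searching for a small perturbation that changes its prediction. In the hard-label setting, this search must rely on predicted labels alone. Ray-search methods (Cheng et al., 2019; 2020) minimize, over directions $\theta$, the distance $g(\theta)$ from the input to the adversarial region. A value of $g$ costs a binary search, whereas the sign of a finite difference costs one query. It is therefore important to know how much of the gradient can be recovered from signs.

Ma et al. (2025) answer this question for an orthogonal version of Sign-OPT and for two estimators with priors, Prior-Sign-OPT and Prior-OPT. Let $\gamma$ be the cosine similarity between the estimate and the gradient. Their Theorems 3.2 and 3.3 give $\mathbb{E}[\gamma]$ and $\mathbb{E}[\gamma^2]$ for the first two estimators. Their main result, Theorem 3.4, gives $\mathbb{E}[\gamma^2]$ and two-sided bounds on $\mathbb{E}[\gamma]$ for Prior-OPT. The proofs fix the gradient and integrate over the random directions. These directions are dependent, so the cross terms of $\mathbb{E}[\gamma^2]$ require a long calculation on the sphere.

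We avoid this calculation by fixing the directions and integrating over the gradient. In the subspace orthogonal to the priors, symmetry determines each moment up to a constant. The constant can be read off from any convenient random gradient. For a Gaussian one, each cross term is a product of independent variables.

Our contributions are the following.

1. **One identity for both moments.** An exchange of two expectations replaces the three lemmas and the cross-term calculation of the original proof. We never need the distribution of a random direction or of its coordinates.
2. **A direct lower bound.** For Prior-OPT, $\gamma$ is the norm of a random vector with known mean. Convexity of the norm gives the lower bound without an auxiliary estimator.
3. **Full strength.** We recover every formula and bound in the three theorems, in every dimension and for any number of priors.

## 2 Related Work

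The relevant work comes from ray-search attacks and from one-bit quantization.

Among ray-search attacks, OPT (Cheng et al., 2019) introduces the objective $g$, and Sign-OPT (Cheng et al., 2020) replaces its finite differences with their signs. Ma et al. (2025) add priors, building on the subspace estimators of Meier et al. (2019) and Cheng et al. (2021). Xu et al. (2025) use the resulting second-moment constant to build an unbiased estimator for an accelerated attack. Appendix C of Ma et al. (2025) is the only earlier proof of all three theorems that we know. We keep its elementary expressions for $\gamma$, which we rederive, and its use of Jensen's inequality for the upper bound.

In quantization, DRIVE (Vargaftik et al., 2021) and RaBitQ (Gao & Long, 2024) store the signs of a randomly rotated vector. This amounts to Sign-OPT with a full basis of directions and no priors. Both papers evaluate the first moment in that case, and Theorem 2 of Vargaftik et al. (2021) is equivalent to the second. The proof of that theorem is the closest to ours. It identifies the rotated vector with a uniform point on the sphere, represents that point as a normalized Gaussian, and uses the independence of the Gaussian's norm and direction. Lemma C.1 of Ma et al. (2025) uses the same independence for a single direction.

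Averaging a homogeneous function by means of a Gaussian is a classical device (see Folland, 2001), and we do not claim it as new. We apply it to the gradient. This makes the passage through the sphere unnecessary and handles partial bases and priors together.

## 3 The Proposed Approach

### 3.1 The Setting of Gradient Estimation

Let $g$ be differentiable at $\theta\in\mathbb{R}^d$ with $\nabla g(\theta)\neq\mathbf{0}$. No other property of $g$ is needed. Write $\overline{\mathbf{x}}=\mathbf{x}/\|\mathbf{x}\|$ for Euclidean normalization, and put $\mathbf{w}=\overline{\nabla g(\theta)}$.

Fix integers $0\le s<q\le d$ and orthonormal priors $\mathbf{p}_1,\dots,\mathbf{p}_s$. Let $H$ be the orthogonal complement of the priors, and set

$$
m=q-s,\qquad n=d-s=\dim H .
$$

Draw independent vectors $\mathbf{r}_1,\dots,\mathbf{r}_m\sim\mathcal{N}(\mathbf{0},\mathbf{I}_d)$. Applied to the priors followed by these vectors, the Gram–Schmidt process almost surely yields orthonormal directions $\mathbf{u}_1,\dots,\mathbf{u}_m\in H$.

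As in Ma et al. (2025, Eqs. (44), (82) and (114)), the estimators are written with exact directional derivatives. With

$$
\mathbf{v}_\perp=\sum_{i=1}^m \operatorname{sign}\big(\nabla g(\theta)^\top\mathbf{u}_i\big)\,\mathbf{u}_i ,
$$

they are

$$
\text{Sign-OPT }(s=0):\qquad \mathbf{v}=\mathbf{v}_\perp, \tag{1}
$$

$$
\text{Prior-Sign-OPT}:\qquad \mathbf{v}=\sum_{i=1}^s \operatorname{sign}\big(\nabla g(\theta)^\top\mathbf{p}_i\big)\,\mathbf{p}_i+\mathbf{v}_\perp, \tag{2}
$$

$$
\text{Prior-OPT}:\qquad \mathbf{v}=\sum_{i=1}^s \big(\nabla g(\theta)^\top\mathbf{p}_i\big)\,\mathbf{p}_i+\big(\nabla g(\theta)^\top\overline{\mathbf{v}_\perp}\big)\,\overline{\mathbf{v}_\perp}. \tag{3}
$$

A sign query always returns $\pm1$, so we take $\operatorname{sign}(0)=1$. The opposite choice gives the same results.

For each estimator, the quantity of interest is $\gamma=\overline{\mathbf{v}}^\top\mathbf{w}$. The quality of the priors enters through

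$$
\alpha_i=\mathbf{p}_i^\top\mathbf{w},\qquad A=\sum_{i=1}^s\alpha_i^2,\qquad B=\sum_{i=1}^s|\alpha_i|,
$$

and the dimensions enter through

$$
\kappa=\frac{\Gamma(\frac n2)}{\sqrt{\pi}\,\Gamma(\frac{n+1}{2})},\qquad
\tau=\frac1n\left(\frac2\pi(m-1)+1\right).
$$

### 3.2 The Moments of the Cosine Similarity

For all three estimators, $\gamma$ depends on the random directions only through $T(\mathbf{w})$, where

$$
T(\mathbf{x})=\sum_{i=1}^m|\mathbf{u}_i^\top\mathbf{x}| .
$$

The reason is that the definition of $\mathbf{v}_\perp$ gives

$$
\mathbf{v}_\perp^\top\mathbf{w}=T(\mathbf{w}),\qquad \|\mathbf{v}_\perp\|=\sqrt m . \tag{4}
$$

The summands of $T(\mathbf{x})$ are dependent when $\mathbf{x}$ is fixed, but they are independent when $\mathbf{x}$ is a standard Gaussian vector. This observation yields the only lemma we need, which is proved in Appendix A.

**Lemma 3.1.** *We have $\mathbb{E}[T(\mathbf{w})]=m\kappa\sqrt{1-A}$ and $\mathbb{E}[T(\mathbf{w})^2]=m\tau(1-A)$.*

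We now state the theorems of Ma et al. (2025) under their original numbers, beginning with the estimator that uses no priors.

**Theorem 3.2.** *The Sign-OPT estimator (1) satisfies*

$$
\mathbb{E}[\gamma]=\sqrt q\,\frac{\Gamma(\frac d2)}{\sqrt\pi\,\Gamma(\frac{d+1}2)},\qquad
\mathbb{E}[\gamma^2]=\frac1d\left(\frac2\pi(q-1)+1\right).
$$

See Appendix A.1 for the proof. When the priors are also weighted by signs, they contribute a deterministic term to $\gamma$.

**Theorem 3.3.** *The Prior-Sign-OPT estimator (2) satisfies*

$$
\mathbb{E}[\gamma]=\frac{B+m\kappa\sqrt{1-A}}{\sqrt q},\qquad
\mathbb{E}[\gamma^2]=\frac{B^2+2Bm\kappa\sqrt{1-A}+m\tau(1-A)}{q}.
$$

See Appendix A.2 for the proof. Prior-OPT is an orthogonal projection of the gradient, so the contributions of the priors and of $\mathbf{v}_\perp$ add in squares. This gives the main theorem.

**Theorem 3.4.** *The Prior-OPT estimator (3) satisfies*

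$$
\sqrt{A+m\kappa^2(1-A)}\;\le\;\mathbb{E}[\gamma]\;\le\;\sqrt{A+\tau(1-A)},
\qquad
\mathbb{E}[\gamma^2]=A+\tau(1-A).
$$

See Appendix A.3 for the proof. From these formulas, Ma et al. (2025) derive the approximate condition $A>\frac{2s}{\pi d}$, valid for $q\ll d$, under which Prior-OPT has a larger $\mathbb{E}[\gamma^2]$ than Sign-OPT. Appendix B observes that this condition is sufficient for all $1\le s<q\le d$, without approximation.

## 4 Conclusion

We have given a short, self-contained proof of the cosine similarity theorems for Sign-OPT, Prior-Sign-OPT and Prior-OPT. Testing on a Gaussian gradient reduces them to the first two moments of a sum of independent half-normal variables. It also explains why the factor $2/\pi$ appears in every dimension: it is the squared mean of one such variable.

## References

Minhao Cheng, Thong Le, Pin-Yu Chen, Jinfeng Yi, Huan Zhang, and Cho-Jui Hsieh. Query-efficient hard-label black-box attack: An optimization-based approach. In *ICLR*, 2019.

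Minhao Cheng, Simranjit Singh, Patrick Chen, Pin-Yu Chen, Sijia Liu, and Cho-Jui Hsieh. Sign-OPT: A query-efficient hard-label adversarial attack. In *ICLR*, 2020. arXiv:1909.10773.

Shuyu Cheng, Guoqiang Wu, and Jun Zhu. On the convergence of prior-guided zeroth-order optimization algorithms. In *NeurIPS*, 2021.

Gerald B. Folland. How to integrate a polynomial over a sphere. *American Mathematical Monthly*, 108(5):446–448, 2001.

Jianyang Gao and Cheng Long. RaBitQ: Quantizing high-dimensional vectors with a theoretical error bound for approximate nearest neighbor search. *Proceedings of the ACM on Management of Data*, 2(3), 2024.

Chen Ma, Xinjie Xu, Shuyu Cheng, and Qi Xuan. Boosting ray search procedure of hard-label attacks with transfer-based priors. In *ICLR*, 2025. arXiv:2507.17577.

Florian Meier, Asier Mujika, Marcelo Matheus Gauy, and Angelika Steger. Improving gradient estimation in evolutionary strategies with past descent directions. arXiv:1910.05268, 2019.

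Shay Vargaftik, Ran Ben Basat, Amit Portnoy, Gal Mendelson, Yaniv Ben-Itzhak, and Michael Mitzenmacher. DRIVE: One-bit distributed mean estimation. In *NeurIPS*, 2021. arXiv:2105.08339.

Xinjie Xu, Shuyu Cheng, Dongwei Xu, Qi Xuan, and Chen Ma. Improving the convergence rate of ray search optimization for query-efficient hard-label attacks. arXiv:2512.21241, 2025.

# Appendix

## A Proofs for the Three Estimators

**Proof of Lemma 3.1.** Let $Q$ be an orthogonal map of $\mathbb{R}^d$ that fixes every prior. Replacing each $\mathbf{r}_i$ by $Q\mathbf{r}_i$ preserves the joint law of the $\mathbf{r}_i$ and replaces each $\mathbf{u}_i$ by $Q\mathbf{u}_i$. Hence $T(Q^\top\mathbf{x})$ has the same law as $T(\mathbf{x})$. Such maps carry any unit vector of $H$ to any other, and $T(t\mathbf{x})=tT(\mathbf{x})$ for $t\ge0$. So there are constants $c_1,c_2$ with

$$
\mathbb{E}[T(\mathbf{x})^k]=c_k\|\mathbf{x}\|^k\qquad(\mathbf{x}\in H,\ k=1,2). \tag{5}
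$$

To find them, let $\mathbf{z}$ be a standard Gaussian vector in $H$, independent of the directions. For any fixed orthonormal $\mathbf{u}_1,\dots,\mathbf{u}_m\in H$, the coordinates $\mathbf{u}_i^\top\mathbf{z}$ are distributed as independent $\mathcal{N}(0,1)$ variables $\xi_1,\dots,\xi_m$. Average the nonnegative variable $T(\mathbf{z})^k$ in two ways, once with $\mathbf{z}$ fixed first and once with the directions fixed first:

$$
c_k\,\mathbb{E}\big[\|\mathbf{z}\|^k\big]\;=\;\mathbb{E}\big[T(\mathbf{z})^k\big]\;=\;\mathbb{E}\big[(|\xi_1|+\dots+|\xi_m|)^k\big]. \tag{6}
$$

Since $\mathbb{E}|\xi_i|=\sqrt{2/\pi}$ and $\mathbb{E}[\xi_i^2]=1$, the right side equals $m\sqrt{2/\pi}$ for $k=1$ and $m+\frac2\pi m(m-1)$ for $k=2$. On the left, $\mathbb{E}[\|\mathbf{z}\|^2]=n$, and polar coordinates give the usual mean of the chi distribution,

$$
\mathbb{E}\|\mathbf{z}\|
=\frac{\int_0^\infty t^{n}e^{-t^2/2}\,dt}{\int_0^\infty t^{n-1}e^{-t^2/2}\,dt}
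=\sqrt2\,\frac{\Gamma(\frac{n+1}2)}{\Gamma(\frac n2)} .
$$

Thus $c_1=m\kappa$ and $c_2=m\tau$.

Finally, apply Eq. (5) to $\mathbf{x}=\mathbf{w}-\sum_{i=1}^s\alpha_i\mathbf{p}_i\in H$, which satisfies $T(\mathbf{x})=T(\mathbf{w})$ and $\|\mathbf{x}\|^2=1-A$. ∎

### A.1 Analysis for Sign-OPT

**Proof of Theorem 3.2.** By Eq. (4), $\gamma=T(\mathbf{w})/\sqrt q$. Apply Lemma 3.1 with $m=q$, $n=d$ and $A=0$. ∎

### A.2 Analysis for Prior-Sign-OPT

**Proof of Theorem 3.3.** The estimator is a signed sum of $q$ orthonormal vectors, so $\|\mathbf{v}\|=\sqrt q$. By Eq. (4), $\gamma=(B+T(\mathbf{w}))/\sqrt q$. Take expectations of this expression and of its square, and apply Lemma 3.1. ∎

### A.3 Analysis for Prior-OPT

**Proof of Theorem 3.4.** By Eq. (4), the inner products of $\mathbf{w}$ with the orthonormal vectors $\mathbf{p}_1,\dots,\mathbf{p}_s,\overline{\mathbf{v}_\perp}$ form the vector

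$$
\mathbf{y}=\big(\alpha_1,\dots,\alpha_s,\;T(\mathbf{w})/\sqrt m\big).
$$

This vector is almost surely nonzero: if all $\alpha_i$ vanish, then $\mathbf{u}_1^\top\mathbf{w}$ is a positive multiple of $\mathbf{r}_1^\top\mathbf{w}\sim\mathcal{N}(0,1)$.

By Eq. (3), $\mathbf{y}$ also lists the coefficients of $\mathbf{v}/\|\nabla g(\theta)\|$ in the same orthonormal system. Hence $\gamma=\|\mathbf{y}\|^2/\|\mathbf{y}\|=\|\mathbf{y}\|$. Lemma 3.1 gives

$$
\|\mathbb{E}[\mathbf{y}]\|^2=A+m\kappa^2(1-A),\qquad
\mathbb{E}\big[\|\mathbf{y}\|^2\big]=A+\tau(1-A).
$$

The second equality is the formula for $\mathbb{E}[\gamma^2]$. Both bounds on $\mathbb{E}[\gamma]$ now follow from Jensen's inequality:

$$
\|\mathbb{E}[\mathbf{y}]\|\;\le\;\mathbb{E}\|\mathbf{y}\|\;\le\;\sqrt{\mathbb{E}\big[\|\mathbf{y}\|^2\big]} . \qquad ∎
$$

## B A Sufficient Condition for Prior-OPT to Improve on Sign-OPT

This section is a consequence of the theorems and is not used in their proofs. Let $1\le s<q\le d$, and suppose that $A\ge A_0:=\frac{2s}{\pi d}$. Since $\tau\le m/n\le1$, the quantity $A+\tau(1-A)$ is nondecreasing in $A$. Moreover, $1-A_0>n/d$. Prior-OPT therefore satisfies

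$$
\mathbb{E}[\gamma^2]\;\ge\;A_0+\tau(1-A_0)\;>\;\frac{2s}{\pi d}+\frac{n\tau}{d}\;=\;\frac1d\left(\frac2\pi(q-1)+1\right).
$$

The right side is $\mathbb{E}[\gamma^2]$ for Sign-OPT with $q$ directions.

## C Discussions

### C.1 Differences from the Original Proof

The table shows what replaces each step of Appendix C of Ma et al. (2025).

| Step | Original proof | This proof |
|---|---|---|
| Moments along one direction | Independence of a Gaussian's norm and direction (Lemma C.1) | Contained in Eq. (6) |
| Dependence between two directions | Conditional law of one given the other (Lemma C.2) | Not needed |
| Value of a cross term | Coordinate density from cap areas and the incomplete beta function (Lemma C.3), then a shift of dimension and beta–gamma identities | $\sqrt{2/\pi}\cdot\sqrt{2/\pi}$ |
| Lower bound for Prior-OPT | An auxiliary estimator and the optimality result of Meier et al. (2019) | Convexity of the norm |

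The standard inputs that remain are the half-normal mean, the chi mean, rotation invariance, iterated expectation and Jensen's inequality. The original proof uses each of these as well.

### C.2 Scope of the Proof

Ma et al. (2025) generate the directions by the Gram–Schmidt process and analyze them as a uniformly random orthonormal set in $H$. Our proof covers both descriptions. They define the same law, namely the one invariant under orthogonal maps of $H$.

The cases $m=1$, $q=d$, $n=1$, $A=0$ and $A=1$ are all included above. If $q=s<d$, there are no random directions. Then $T=0$, and the proof of Theorem 3.3 applies unchanged. Theorem 3.4 requires $q>s$, because otherwise $\overline{\mathbf{v}_\perp}$ in Eq. (3) is undefined.
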